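# Order-Optimal Sparse Aggregation by Majority Vote Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver wants the sum of $n$ unit vectors in $\mathbb R^d$, each $k$-sparse, sent simultaneously over a Rayleigh fading channel without channel state information. Hellström et al. stated that $O(kn\log(d)/\epsilon^2)$ non-coherent majority votes recover the direction of the sum to accuracy $\epsilon$. We give a scheme with the same one-bit receiver that recovers direction and norm from $O\big(kn\log\frac{ed\kappa}{kn\epsilon}\big)$ votes when $kn\le d$, where $\kappa$ is the condition number of the sum. This order is optimal over all receivers under a peak power constraint. For moderate $\kappa$, it is also optimal over majority vote receivers under an average power constraint. If the supports together cover only $s$ coordinates, $O(s\log(ed/s)+s\kappa^2/\epsilon^2)$ votes suffice for any $n$. If $s=O(k)$, the sum can be estimated within a fixed fraction of $\sqrt n$ from $O(k\log(ed/k))+o(kn)$ votes, whereas orthogonal access needs $\Omega(kn)$ bits. We also show that the earlier scheme needs a number of votes quadratic in $n$.

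*Index Terms*—Over-the-air computation, non-coherent detection, majority vote, sparse recovery, lower bounds.

## I. Introduction

Over-the-air computation (AirComp) lets many devices share the same radio resources when the access point (AP) needs only the sum of their data. Aligning the phases of many transmitters is difficult, so non-coherent schemes encode information in received energy [2], [3]. Majority vote (MV) AirComp [3] keeps just one bit from each pair of resources: which of the two received more energy.

For sparse data, Hellström, Jeong, Özgür, Fodor and Fischione [1] combined this receiver with 1-bit compressed sensing. Their main theorem states that the resulting scheme, majority vote compressed sensing (MVCS), finds the direction of $\mathbf f=\sum_i\mathbf x_i$ within $\epsilon$ from $O(kn\log(d)/\epsilon^2)$ votes.

There is a second benchmark. Quantizing each vector and scheduling the devices one at a time costs $O(kn\log(d/(k\epsilon)))$ bits for a well-conditioned sum. This is already logarithmic in $1/\epsilon$, but it requires scheduling and reveals which device holds which vector. We ask how much superposition can save over both benchmarks.

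Our approach, majority vote counting (MVC), replaces each vector by a small collection of tokens. The AP first locates the joint support. It then estimates how many tokens of each type were sent, without learning who sent them.

Our contributions are the following, stated for fixed signal-to-noise ratio (SNR) and confidence.

- If the supports cover at most $s\le\min\{kn,d\}$ coordinates, MVC attains relative error $\epsilon$ with
$$T=O\Big(s\log\frac{ed}{s}+kn\log\Big(1+\frac{s\kappa^2}{kn\epsilon^2}\Big)\Big)$$
votes (Theorem 1). All devices run the same encoder, without feedback.
- We prove matching lower bounds for unrestricted supports, $s=kn$, and in a regime with many devices (Corollary 1). For $d=kn$, MVC beats every orthogonal scheme by a factor of order $\log n$.
- For nearly common supports, we determine the cost up to a factor $(\log\log n)^2$. It grows like $kn/\log n$ (Theorems 3 and 4).
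- We show that the bound in [1] needs correction. MVCS requires $\Omega(kn^2)$ votes with any decoder, and no scheme avoids a dependence on $\kappa$ (Theorem 2).

## II. Background

### A. Majority Vote Compressed Sensing

In MVCS, device $i$ computes $G_i=\langle\mathbf m_t,\mathbf x_i\rangle$ for a shared standard Gaussian vector $\mathbf m_t$. It sends power proportional to $|G_i|$ in the resource selected by the sign of $G_i$. By [1, Theorem 2], the resulting vote $b[t]\in\{\pm1\}$ satisfies
$$\mathbb E\big[b[t]\mid\mathbf m_t\big]=\frac{\sum_iG_i}{\sum_i|G_i|+q_0},\tag{1}$$
where $q_0>0$ depends on the SNR.

Theorem 3 of [1] then applies the recovery guarantee of [4], treating the correlation between $b[t]$ and $\langle\mathbf m_t,\mathbf f/\|\mathbf f\|\rangle$ as a constant. For orthogonal messages, that correlation is $O(n^{-1/2})$. Section IV shows that a different decoder cannot repair the loss.

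### B. Group Testing and Distinct Counting

Our tables are noisy Bloom filters [5]. Bloom filters were used for multiple access in [6], and the related technique of group testing was used for over-the-air histograms in [7].

Our counter combines geometric subsampling [8] with occupancy counting [9], as multiresolution bitmaps do [10]. Sharing one array among many counters and correcting for the background also has precedent [11]. The closest wireless work is [12], which estimates scalar sums from idle resources and treats vectors coordinate by coordinate.

These ingredients are known. What we add is a counter whose total cost is linear in the number of tokens, despite noisy votes and counts of unknown scale, and the reductions from vector sums to this counter.

### C. Other Aggregation Methods

Unbiased energy-based estimators are developed in [13]. Sparse aggregation over separate digital links is studied in [14] under squared error and in [15], [16] under $\ell_1$ error. The proof of Theorem 3 adapts the block prior and posterior-variance argument of [14] to a shared channel.

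Counting vector-quantized codewords over the air was proposed in [17], with pre-equalization at the transmitters. Section V combines that idea with classical dithering [18] to obtain a worst-case gain.

## III. Majority Vote Counting

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line and depend only on the SNR $\rho$.

### A. System Model and Assumptions

Device $i$ holds $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_0\le k$ and $\|\mathbf x_i\|=1$. The union $S$ of the supports has at most $s$ elements, where $k\le s\le\min\{kn,d\}$. Taking $s=\min\{kn,d\}$ imposes no restriction.

As in [1], the AP receives $y=\sum_il_ih_ia_i+z$ in each channel use. The fading coefficients $h_i\sim\mathcal{CN}(0,\sigma_h^2)$ and noise $z\sim\mathcal{CN}(0,\sigma_z^2)$ are unknown and independent across devices and uses. Put $q_i=l_i^2\sigma_h^2|a_i|^2/\sigma_z^2$. Given the symbols,
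$$y/\sigma_z\sim\mathcal{CN}(0,V),\qquad V=1+\sum_iq_i.$$

The *average constraint*, used in [1], is $\mathbb Eq_i\le\rho$ for every input and channel use. The *peak constraint* is $q_i\le\rho$. With unequal path losses, $\rho$ denotes the weakest SNR in upper bounds and the strongest in lower bounds.

A *vote* compares a positive and a negative resource: $b=\operatorname{sgn}(|y^+|^2-|y^-|^2)$. The two energies are independent exponential variables, so
$$\Pr(b=+1)=\frac{V^+}{V^++V^-}.\tag{2}$$
In an *MV scheme*, the AP sees only $T$ votes and the shared randomness. Encoders may also use private randomness. There is no feedback.

Let $\mathbf g=\sum_i|\mathbf x_i|$, with absolute values taken entrywise, and define
$$\Gamma=\max\{\|\mathbf g\|,\ n\sqrt{k/s}\}.$$
Then $\|\mathbf f\|\le\Gamma\le n$. We write $\kappa$ for an upper bound on $\Gamma/\|\mathbf f\|$.

If $s=kn$, then $\Gamma=\|\mathbf g\|$, because $\|\mathbf g\|^2\ge n$. In that case $\Gamma/\|\mathbf f\|$ is the usual condition number of a sum. It equals one when no entries cancel.

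### B. Transmitter Baseband

Put $\lambda=\rho/(4+2\rho)$ and let $C_1=C_1(\rho)$ be sufficiently large.

**Definition 1 (Table).** Each device holds a set of labels from a known finite universe. A table has $L$ rows of $B$ cells, and each cell is one vote. Shared randomness assigns every label an independent uniform cell in each row. For a *boost* $\mu\ge1$, a device sends $q_i=\mu\rho$ in the positive resource of every cell assigned to at least one of its labels. It is silent elsewhere.

**Definition 2 (Counter).** Each device generates a random multiset of tokens of expected size at most $W/n$, where $W\ge1$. Each token has a type from a finite set. Fix an integer $H\ge8$ and numbers $\zeta\in(0,1]$, $\mu\in[1,n]$.

The counter has levels $\ell=0,\dots,\ell_*$, where $\ell_*=\lceil\log_2(10^4W)\rceil$. Each level uses fresh randomness. At level $\ell$, every token is independently retained with probability $2^{-\ell}$ and given a uniform tag in $\{1,\dots,H\}$. The labels (type, tag) are sent in a table with boost $\mu$ and
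$$B_\ell=\big\lceil C_1W(3/4)^\ell\big\rceil,\qquad L_\ell=\Big\lceil C_1\Big(\ell+\log\frac{2(1+H/\mu)}{\zeta}\Big)\Big\rceil.$$

**Proposition 1.** *A counter uses $O\big(W\log(2(1+H/\mu)/\zeta)\big)$ votes and satisfies the average constraint. If $\mu=1$, it satisfies the peak constraint.*

*Proof.* Since $2^{\ell_*}\le2\cdot10^4W$, we have $C_1W(3/4)^\ell\ge1$ at every level. Hence $B_\ell\le2C_1W(3/4)^\ell$, and summing $B_\ell L_\ell$ gives the cost. A device transmits in a given cell with probability at most $W2^{-\ell}/(nB_\ell)\le1/n$, and with power $\mu\rho\le n\rho$. ∎

Given $\eta\in(0,1]$ and $\delta\ge1$, set
$$m=\frac{kn}{s},\qquad R=\frac1{m\eta^2},\qquad\gamma=\min\{1,R\},\qquad Q=\lceil\sqrt R\rceil.$$
Note that $1\le m\le n$ and $\gamma Q^2\ge R$. The MVC transmission has two parts.

1. **Support.** Each device sends its nonzero coordinates as labels in a table with $\mu=1$, $B=\lceil2s/\lambda\rceil$ and $L=\lceil C_1(\delta+\log(ed/(s\eta^2)))\rceil$.
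2. **Values.** The device splits each nonzero entry $x_i[j]$ into $\lceil\sqrt k\,|x_i[j]|\rceil$ equal pieces. For each piece $\xi$, it rounds $Q\sqrt k\,\xi$ without bias to a neighboring integer $v\in[-Q,Q]$. With probability $\gamma$, it creates a token of type $(j,v)$. All these choices are independent. The tokens enter a counter with
$$W=2\gamma kn,\qquad H=\lceil8/\eta^2\rceil,\qquad\zeta=Q^{-6},\qquad\mu=m.$$

A device has at most $k+\sqrt k\|\mathbf x_i\|_1\le2k$ pieces, so this value of $W$ is valid. Part 2 is repeated independently $\lceil C_1\delta\rceil$ times.

### C. Receiver Baseband

The AP *accepts* a label if at most $\alpha L$ of its $L$ votes are negative, where $\alpha=(1-\lambda)/2$.

**Lemma 1.** *Fix the label sets, and suppose that their union $A$ has $|A|\le\lambda B/2$. For some $c_0=c_0(\rho)>0$, a label outside $A$ is accepted with probability at most $2^{-c_0L}$, and a label in $A$ is rejected with probability at most $(2\mu)^{-c_0L}$.*

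*Proof.* The rows are independent. For a label outside $A$, each of its cells is unused with probability at least $1-\lambda/2$. By (2), each vote is negative with probability at least $\alpha+\lambda/4$. Hoeffding's inequality bounds the acceptance probability by $e^{-\lambda^2L/8}$.

For a label in $A$, each vote is negative with probability at most $p=1/(2+\mu\rho)\le\alpha-\lambda/2$. The Chernoff bound on rejection is $e^{-L\,\mathrm{KL}(\alpha\|p)}$. Since $\alpha\ge1/4$,
$$\mathrm{KL}(\alpha\|p)\ge\max\Big\{\frac{\lambda^2}2,\ \frac14\log(2+\mu\rho)-\log2\Big\}\ge c_0\log(2\mu).\qquad∎$$

To decode a counter, the AP computes the probability $\beta_\ell$, given the observed votes, that a label with fresh uniform cells would be accepted at level $\ell$. This is a tail probability of a sum of independent Bernoulli variables with known means.

For a given type, let $N_\ell$ be the number of its $H$ labels that are accepted. Define
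$$\hat D_\ell=\frac{N_\ell-H\beta_\ell}{1-\beta_\ell},\qquad p_\ell=\frac{2^{-\ell}}H,\qquad\phi_\ell(x)=H\big(1-(1-p_\ell)^x\big),$$
with $\hat D_\ell=0$ if $\beta_\ell=1$. The AP stops at the first level with $\hat D_\ell\le H/2$ and outputs $\hat\nu=\phi_\ell^{-1}(\max\{\hat D_\ell,0\})$. If it never stops, it outputs zero.

**Lemma 2.** *Let $\nu_a$ be the total number of tokens of type $a$. There is an event $\mathcal G$ of probability at least $0.999$ such that, for every $a$,*
$$\mathbb E\big[(\hat\nu_a-\nu_a)^2\mathbf 1_{\mathcal G}\mid\text{tokens}\big]\le C\Big(\frac{\nu_a^2}{H}+\zeta H\Big).\tag{3}$$

*Proof.* Let $A_\ell$ be the set of labels sent at level $\ell$, and put
$$\mathcal G_\ell=\{|A_\ell|\le\lambda B_\ell/2,\ \beta_\ell\le1/2\}.$$
Let $\mathcal G$ be the event that every $\mathcal G_\ell$ holds and there are at most $10^4W$ tokens.

By Markov's inequality, the token bound fails with probability at most $10^{-4}$, and the bound on $|A_\ell|$ with probability at most $2(2/3)^\ell/(\lambda C_1)$. Given label sets satisfying the latter bound, Lemma 1 yields $\mathbb E\beta_\ell\le2^{-c_0L_\ell}$. Another application of Markov's inequality and a sum over levels give $\Pr(\mathcal G)\ge0.999$.

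Now fix the tokens, at most $10^4W$ in number, and a type with count $\nu$.

*Channel errors.* Let $D_\ell$ be the number of distinct labels of this type in $A_\ell$. Suppose $Y_\ell$ of them are rejected and $F_\ell$ of the other $H-D_\ell$ are accepted. Then
$$(1-\beta_\ell)(\hat D_\ell-D_\ell)=F_\ell-(H-D_\ell)\beta_\ell-Y_\ell.$$
The cells of unsent labels do not affect the votes. Given the label sets and votes, $F_\ell$ is therefore binomial with parameters $H-D_\ell$ and $\beta_\ell$.

Define $\tilde D_\ell=\hat D_\ell$ on $\mathcal G_\ell$ and $\tilde D_\ell=D_\ell$ otherwise. Using $Y_\ell^2\le HY_\ell$, Lemma 1 and $c_0L_\ell\ge1$,
$$\mathbb E(\tilde D_\ell-D_\ell)^2\le8H2^{-c_0L_\ell}+8H^2(2\mu)^{-c_0L_\ell}\le\zeta H8^{-\ell}.\tag{4}$$
It suffices to analyze the decoder applied to the $\tilde D_\ell$, since it agrees with the actual decoder on $\mathcal G$. These variables are independent across levels.

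*Occupancy fluctuations.* Put $\theta_\ell=\nu p_\ell$. We have $\mathbb ED_\ell=\phi_\ell(\nu)$. The occupancy indicators of two tags have covariance $(1-2p_\ell)^\nu-(1-p_\ell)^{2\nu}\le0$. Thus $\operatorname{Var}D_\ell\le H\theta_\ell e^{-\theta_\ell}$, and
$$e_\ell:=\mathbb E(\tilde D_\ell-\phi_\ell(\nu))^2\le2H(\theta_\ell e^{-\theta_\ell}+\zeta8^{-\ell}).\tag{5}$$

At level zero, resampling one tag changes $D_0$ by at most one, and does so with probability at most $2\nu/H$. The Efron–Stein inequality gives $\operatorname{Var}D_0\le\nu^2/H$. Hence
$$e_0\le2(\nu^2/H+\zeta H).\tag{6}$$

For $1\le\ell\le\ell_*+1$, let $P_\ell=\Pr(\tilde D_{\ell-1}>H/2)$. Since $D_{\ell-1}$ is at most the binomial number of retained tokens, $\mathbb E[D_{\ell-1}(D_{\ell-1}-1)]\le(2H\theta_\ell)^2$. This product is at least $H^2/32$ when $D_{\ell-1}>H/4$. Markov's inequality and (4) give
$$P_\ell\le128\big(\theta_\ell^2+\zeta8^{-\ell}/H\big).\tag{7}$$

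*Stopping at a level with $\theta_\ell>1$.* Any output at level $\ell$ lies in $[0,1/p_\ell]$, so here the error is at most $\nu$. Also $\phi_\ell(\nu)>0.6H$, so the stop has probability at most $100e_\ell/H^2$. The $\theta_\ell$ halve at each level. By (5), these levels together contribute at most $C\nu^2/H$ to the mean squared error.

*Stopping at a level with $\theta_\ell\le1$.* Both $\nu$ and the output lie in $[0,1/p_\ell]$, where $\phi_\ell'\ge2^{-\ell}/4$. Level zero therefore contributes at most $16e_0$, which (6) bounds. By independence, a level $\ell\ge1$ contributes at most
$$16\cdot4^\ell e_\ell P_\ell\le32\big(2^\ell\nu P_\ell+\zeta H2^{-\ell}\big).$$
By (7), $2^\ell\nu P_\ell\le128(\theta_\ell\nu^2/H+\zeta2^{-\ell})$. Summing over these levels gives at most $C(\nu^2/H+\zeta H)$.

*Never stopping.* Since $\theta_{\ell_*+1}\le1/H$, this case contributes at most $\nu^2P_{\ell_*+1}\le256\nu^2/H$. ∎

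Let $\hat S$ be the set of coordinates accepted in the support table, and put $\tau=1/(\gamma Q\sqrt k)$. From each counter, the AP forms a candidate
$$\check f[j]=\tau\sum_{v=-Q}^Qv\,\hat\nu_{j,v}\quad(j\in\hat S),\qquad\check f[j]=0\quad(j\notin\hat S).$$
It returns as $\hat{\mathbf f}$ the candidate at the center of the smallest ball containing more than half of the candidates. This is the standard median device. Decoding takes time polynomial in $n,d,1/\eta$ and $\delta$.

We can now state the main result.

**Theorem 1.** *MVC satisfies the average constraint, and also the peak constraint when $s=kn$. It uses*
$$T=O\Big(s\log\frac{ed}s+\delta\,kn\log\Big(1+\frac{s}{kn\eta^2}\Big)\Big)\tag{8}$$
*votes. For every input, $\|\hat{\mathbf f}-\mathbf f\|\le C\eta\Gamma$ with probability at least $1-e^{-\delta}$.*

*In particular, if $\epsilon\le1$, $\Gamma\le\kappa\|\mathbf f\|$ and $\eta=c\epsilon/\kappa$, then with that probability*
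$$\|\hat{\mathbf f}-\mathbf f\|\le\frac\epsilon2\|\mathbf f\|\qquad\text{and}\qquad\Big\|\frac{\hat{\mathbf f}}{\|\hat{\mathbf f}\|}-\frac{\mathbf f}{\|\mathbf f\|}\Big\|\le\epsilon.$$

*Proof.* By Lemma 1, the support table misclassifies each coordinate with probability at most $e^{-\delta}\eta^2s/(4d)$. Write $\mathbf f_{\hat S}$ for the restriction of $\mathbf f$ to $\hat S$. Markov's inequality shows that, with probability at least $1-e^{-\delta}/2$,
$$|\hat S|\le2s,\qquad\|\mathbf f-\mathbf f_{\hat S}\|\le\eta\|\mathbf f\|.\tag{9}$$
Condition on such an $\hat S$, which is independent of the counters.

For one counter, define $\tilde f[j]=\tau\sum_vv\nu_{j,v}$ and $\tilde g[j]=\tau\sum_v|v|\nu_{j,v}$. Rounding never reverses a sign, so these are unbiased for $f[j]$ and $g[j]$. Each of the at most $2kn$ pieces contributes independently. Its variance is at most $\tau^2/4$ if $R\ge1$, and at most $\gamma\tau^2$ if $R<1$. Both are at most $1/(kR)$. Since $n/R=\eta^2n^2k/s\le\eta^2\Gamma^2$,
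$$\mathbb E\|\tilde{\mathbf f}-\mathbf f\|^2\le2\eta^2\Gamma^2,\qquad\mathbb E\|\tilde{\mathbf g}\|^2\le3\Gamma^2.\tag{10}$$

For $j\in\hat S$, Lemma 2 and Minkowski's inequality over $v$ give
$$\mathbb E\big[(\check f[j]-\tilde f[j])^2\mathbf 1_{\mathcal G}\mid\text{tokens}\big]\le C\Big(\frac{\tilde g[j]^2}H+\tau^2Q^4\zeta H\Big).$$
Using $H\le9mR$ and $\gamma Q^2\ge R$,
$$s\tau^2Q^4\zeta H=\frac{sH}{k\gamma^2Q^4}\le\frac{9n}R\le9\eta^2\Gamma^2.$$
Summing over $\hat S$ and applying (10), we get $\mathbb E[\|\check{\mathbf f}-\mathbf f_{\hat S}\|^2\mathbf 1_{\mathcal G}]\le C\eta^2\Gamma^2$.

Each candidate is therefore within $r=C\eta\Gamma$ of $\mathbf f_{\hat S}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\delta}/2$. The selected ball then has radius at most $2r$ and contains one of these candidates. Hence $\|\hat{\mathbf f}-\mathbf f_{\hat S}\|\le3r$, and (9) gives the error bound. The directional error is at most $2\|\hat{\mathbf f}-\mathbf f\|/\|\mathbf f\|$.

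Proposition 1 gives the power claims. Since $H/\mu\le9Q^2$, each counter costs $O(\gamma kn\log(2Q))=O(kn\log(1+R))$. The support table costs $O(s\log(ed/s)+s\delta+s\log(1/\eta))$. Finally, $s\log(1+\eta^{-2})\le kn\log(1+R)$ by concavity, which proves (8). ∎

**Remark 1.** For fixed $\delta$ and $s=kn\le d$, the cost is $O\big(kn\log\frac{ed\kappa}{kn\epsilon}\big)$. For every $s$, it is $O(s\log(ed/s)+s\kappa^2/\epsilon^2)$.

## IV. Lower Bounds

In this section $k\ge2$, $\epsilon\le1/30$, and $c,C$ are absolute constants. A scheme is *accurate* if its output $\hat{\mathbf u}$ is within $\epsilon$ of $\mathbf f/\|\mathbf f\|$ with probability at least $0.99$, for every input with $\Gamma\le\kappa\|\mathbf f\|$. Encoders may be arbitrary and may differ between devices.

We reveal all encoder randomness to the AP and condition every mutual information $I$ on it. Suppose that $K$ independent symbols, uniform on $M\ge2$ values, can be estimated with an expected error fraction of at most $1/5$. With $h_{\mathrm b}$ the binary entropy, Fano's inequality gives
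$$I\ge K\big(\log M-h_{\mathrm b}(1/5)-\tfrac15\log(M-1)\big)\ge\tfrac14K\log M.\tag{11}$$

**Lemma 3.** *There is an input distribution with $\Gamma=\|\mathbf f\|$ under which the observation of any accurate scheme carries information $I\ge cs\log(ed/(s\epsilon))$. If $s=kn$, the messages are independent and have disjoint supports.*

*Proof.* Identify pairs of real coordinates with complex coordinates. Put $k'=\lfloor k/2\rfloor$, $n_0=\lfloor s/k\rfloor$ and $K=n_0k'\ge s/6$. Divide the devices into $n_0$ groups whose sizes differ by at most one. Give each group $k'$ blocks of $B=\lfloor d/(2K)\rfloor$ complex coordinates, with all blocks disjoint.

The members of a group hold the same vector. In each of its blocks, this vector has one entry of modulus $1/\sqrt{k'}$. The position is uniform, and the phase is uniform among $F=\lfloor1/(10\epsilon)\rfloor\ge3$ equally spaced values. Blocks are independent. Nothing cancels and $\|\mathbf f\|^2\ge n^2/n_0$, so $\Gamma=\|\mathbf f\|$.

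The nonzero entries of $\mathbf f/\|\mathbf f\|$ have known moduli, each at least $1/(2\sqrt K)$. Different choices for one block are thus at distance at least $2/(F\sqrt K)$. When the scheme succeeds, nearest-neighbor decoding of $\hat{\mathbf u}$ errs in at most $\epsilon^2F^2K\le K/100$ blocks. Apply (11) with $M=BF$. ∎

**Theorem 2.**

1. *Every accurate MV scheme has $T\ge cs\log(ed/(s\epsilon))$.*
2. *If $s=kn$ and $n\ge2$, every accurate scheme, with any receiver, needs at least*
$$\frac{c\,kn}{C_0}\log\frac{ed\kappa}{kn\epsilon}$$
*channel uses. Here $C_0=\log(1+\rho)$ under the peak constraint, and $C_0=1+\log(2+\log(1+n\rho))$ under the average constraint.*
3. *If $s=kn$, every accurate decoder of the MVCS votes needs $T\ge c\,kn^2\log(ed/(kn\epsilon))$, even for $\kappa=1$.*

*Proof.* Part 1 follows from Lemma 3 and $I\le T\log2$.

For part 3, the disjoint supports in Lemma 3 make the $G_i$ in (1) independent standard Gaussians, given the messages. A sign with mean $\vartheta$ has divergence at most $\vartheta^2$ from a uniform sign. The signs of the $G_i$ are independent of their magnitudes, so one vote carries information at most
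$$\mathbb E\frac{(\sum_iG_i)^2}{(\sum_i|G_i|)^2}=\mathbb E\frac{\sum_iG_i^2}{(\sum_i|G_i|)^2}\le\frac4n+\Pr\Big(\sum_i|G_i|<\frac n2\Big)\le\frac Cn.$$
The votes are conditionally independent, so $I\le CT/n$. Lemma 3 gives part 3.

For part 2, we first show that one channel use carries at most $C_0$ when the messages are independent. Under the peak constraint, $V\le(1+\rho)(V-q_i)$. Independence gives
$$\mathbb Eq_i\;\mathbb E\frac1V\le\mathbb E\frac{q_i}{V-q_i}\le(1+\rho)\,\mathbb E\frac{q_i}V.$$
Summing over $i$ yields $\mathbb EV\,\mathbb E[1/V]\le1+\rho$. Comparison with the output law $\mathcal{CN}(0,\mathbb EV)$ then gives
$$I(V;y)\le\log\mathbb EV-\mathbb E\log V\le\log(1+\rho).$$

Under the average constraint, we use the familiar double-logarithmic bound [19]. Write $\log|y/\sigma_z|^2=\log V+\log E$, with $E$ standard exponential. The mean absolute value of this variable is at most $A=2+\log(1+n\rho)$, so its differential entropy is at most $\log(2eA)$. The entropy of $\log E$ exceeds one, and the phase of $y$ is uninformative. Hence $I(V;y)\le1+\log A$.

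Lemma 3 now gives part 2 without the factor $\kappa$. It remains to prove a bound $c\,kn\log(\kappa)/C_0$ for $\kappa\ge24$. We decode one digit at a time, as in [20].

Let $J=\lfloor\log_4(\kappa/6)\rfloor$ and $n_0=\lfloor n/2\rfloor$. Give $n_0$ devices fixed disjoint supports of $k'=\lfloor k/2\rfloor$ complex coordinates. Their $K=n_0k'$ entries are $e^{\mathrm i\varphi_j}/\sqrt{k'}$, where
$$\varphi_j=\sum_{r=1}^J\sigma_{j,r}4^{-r}$$
and the $\sigma_{j,r}$ are independent uniform signs. Let $Y$ be the channel output when only these devices transmit.

Fix $r$ and put $\psi_j=\sum_{r'<r}\sigma_{j,r'}4^{-r'}$. Give each device a partner with entries $-e^{\mathrm i\psi_j}/\sqrt{k'}$ on the same support. If $n$ is odd, replace one partner vector $\mathbf w$ by the two vectors $e^{\pm\mathrm i\pi/3}\mathbf w$, whose sum is $\mathbf w$.

Since $\sigma_{j,r}(\varphi_j-\psi_j)$ lies between $\frac23 4^{-r}$ and $\frac43 4^{-r}$,
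$$\frac{4^{-r}}{2\sqrt{k'}}\le\sigma_{j,r}\operatorname{Im}\big(e^{-\mathrm i\psi_j}f[j]\big)\le|f[j]|\le\frac{4\cdot4^{-r}}{3\sqrt{k'}}.$$
As $\Gamma\le3\sqrt{n_0}$, we have $\Gamma/\|\mathbf f\|\le6\cdot4^r\le\kappa$. Each $\sigma_{j,r}$ can be read from $\mathbf f/\|\mathbf f\|$ with margin $3/(8\sqrt K)$. A successful estimate therefore gives at most $8\epsilon^2K$ wrong signs.

Anyone who knows $Y$ and the earlier digits can simulate the partners' faded signals, add them to $Y$, and run the decoder. By (11), $I(\sigma_{\cdot,r};Y\mid\sigma_{\cdot,<r})\ge cK$. The chain rule gives $I(\sigma;Y)\ge cKJ$, and the bound $C_0$ per use completes the proof. ∎

The next bound also covers *orthogonal schemes*, in which each device sends a prescribed number of bits over its own error-free link.

**Theorem 3.** *Let $\kappa\ge400$, $\epsilon\le10^{-5}$ and $N=\min\{kn,s\kappa^2/\epsilon^2\}$. An accurate orthogonal scheme sends at least $cN\log(2s/k)$ bits in total. An accurate MV scheme under the average constraint has*
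$$T\ge cN\,\frac{\log(2s/k)}{\log(2n(1+\rho))}.$$

*Proof.* Put $n_1=\min\{n,\lfloor10^{-10}s\kappa^2/(k\epsilon^2)\rfloor\}$. Then $n_1\ge s/k$ and $n_1k\ge cN$. If $n_1<4\cdot10^4$, both claimed bounds are $O(s)$ and follow from Lemma 3. Assume otherwise, and set
$$w=\frac n{n_1},\quad\Lambda=\frac n{\sqrt{n_1}},\quad\Gamma_0=n\sqrt{\frac ks},\quad t=\frac1n\max\Big\{\frac{200\Gamma_0}\kappa,\,100\Lambda\Big\}\le\frac12.$$

*The input.* Reserve coordinate 1, and form $k-1$ disjoint blocks of $B=\lfloor(s-1)/(k-1)\rfloor\ge s/(2k)$ other coordinates. Divide the devices into $n_1$ groups of sizes $w_j\in[w/2,2w]$. Group $j$ holds $t\mathbf e_1+\sqrt{1-t^2}\,\mathbf v_j$. In each block, $\mathbf v_j$ has one entry $\pm1/\sqrt{k-1}$. Its position and sign form a uniform symbol with $2B$ values, independently across blocks and groups.

Let $\mathbf z=\sum_jw_j\mathbf v_j$. Then
$$\mathbb E\|\mathbf z\|^2\le2\Lambda^2,\qquad\mathbb E\Big\|\sum_jw_j|\mathbf v_j|\Big\|^2\le2\Lambda^2+\frac{n^2}B\le4\Gamma_0^2.$$
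With probability at least $0.999$, these two norms are at most $100\Lambda$ and $100\Gamma_0$. In that case $nt\le\|\mathbf f\|\le\sqrt2\,nt$ and $\Gamma\le nt+100\Gamma_0\le\kappa\|\mathbf f\|$.

If the scheme also succeeds, $nt\,\hat{\mathbf u}/\hat u[1]$ is within $4\epsilon nt$ of $\mathbf f$, because $f[1]=nt\ge\|\mathbf f\|/\sqrt2$. Thus the AP can estimate $\mathbf z$ within $5\epsilon nt\le\Lambda/40$, except with probability $0.011$.

*The information required.* Let $O$ be any observation that permits this estimate and given which the $\mathbf v_j$ are independent. Draw an independent copy $(\mathbf v_j')$ from the posterior, with weighted sum $\mathbf z'$. Then $\Pr(\|\mathbf z-\mathbf z'\|>\Lambda/20)\le0.022$.

Given $O$, the vectors $w_j(\mathbf v_j-\mathbf v_j')$ are independent and symmetric, with norms at most $4w$. Put $v=\mathbb E[\|\mathbf z-\mathbf z'\|^2\mid O]$. Expanding the fourth power gives
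$$\mathbb E[\|\mathbf z-\mathbf z'\|^4\mid O]\le3v^2+16w^2v.$$
If $v>\Lambda^2/40$, the right side is at most $4v^2$. The Paley–Zygmund inequality then gives $\Pr(\|\mathbf z-\mathbf z'\|^2>v/10\mid O)>1/5$. Consequently $\Pr(v>\Lambda^2/40)\le0.11$.

Each symbol on which $\mathbf v_j$ and $\mathbf v_j'$ differ adds at least $2/(k-1)$ to their squared distance. The conditional expected fraction of differing symbols is therefore at most $2v/\Lambda^2$. Unconditionally, it is at most $0.11+0.05<1/5$. By (11),
$$I(\mathbf v;O)\ge\tfrac14n_1(k-1)\log(2B)\ge cN\log(2s/k).\tag{12}$$
The messages of an orthogonal scheme leave the groups conditionally independent, which proves the first claim.

*Votes.* Generate each vote from a race of independent exponential clocks. Device $i$ has two clocks with rates $q_i^+$ and $q_i^-$, and the noise has two with rates $q_0^\pm=1$. By (2), the side of the first clock to ring has the law of the vote.

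Let $O$ reveal, for each vote, that clock $(i,\pm)$ and its ringing time $\tau$. Their likelihood is
$$q_i^\pm\prod_{i'=0}^n\exp\big(-\tau(q_{i'}^++q_{i'}^-)\big).$$
This factors over groups, so (12) applies.

The identity of the clock carries at most $\log(2n+2)$. The time is exponential with rate $U=V^++V^-$, and its divergence from the unit-rate exponential law is $\log U+1/U-1\le\log U$. It therefore carries at most $\log\mathbb EU\le\log(2+2n\rho)$. Thus $I(\mathbf v;O)\le CT\log(2n(1+\rho))$. ∎

Combining these bounds with Theorem 1 at $\delta=5$ gives the optimal orders.

**Corollary 1.** *Fix $\rho$ and let $n\ge2$.*

1. *For $s=kn\le d$, the minimum number of channel uses is*
$$\Theta\Big(kn\log\frac{ed\kappa}{kn\epsilon}\Big)$$
*over all receivers under the peak constraint. The same holds over MV schemes under the average constraint when $\kappa\le(d/(kn\epsilon))^{O(1)}$.*
2. *Under the hypotheses of Theorem 3, suppose $s\kappa^2/\epsilon^2=O(kn)$ and $n\le(s/k)^{O(1)}$. Then the minimum over MV schemes is $\Theta(s\log(ed/s)+s\kappa^2/\epsilon^2)$.*

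**Remark 2.** Take $s=d=kn$, with $\kappa$ and $\epsilon$ fixed as in Theorem 3. MVC uses $O(kn)$ votes, while orthogonal access needs $\Omega(kn\log n)$ bits. When $s=kn$ and $d\ge kn^{1+\Omega(1)}$, the two approaches have the same order.

## V. MVC Applied to Gradients with a Common Support

In distributed learning, devices may select largely the same coordinates, so that $s=O(k)$. Theorem 3 then leaves room for fewer than one vote per nonzero entry. This is indeed achievable. Dithering makes most of the transmitted data uniformly distributed, after which one token can describe many entries.

**Theorem 4.** *Let $n\ge16$, $s\ge\log n$ and $n^{-1/2}\le\eta\le1$. There is an MV scheme with identical encoders that satisfies the average constraint, uses*
$$T=O\Big(s\log\frac{ed}s+\frac{ns}{\log n}\log^2\frac{\log n}{\eta}\Big)$$
*votes, and for every input achieves $\|\hat{\mathbf f}-\mathbf f\|\le C\eta\sqrt n$ with probability at least $0.99$.*

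*Proof.* Put $Q=\lceil\eta^{-1}\log n\rceil\in[3,n]$ and $B=\lfloor\log n/\log Q\rfloor\in[1,s]$. Let $d'$ be the least multiple of $B$ that is at least $400s$.

*Reducing the dimension.* Run the support table with accuracy $\eta/\sqrt n$ and $\delta=7$. This costs $O(s\log(ed/s)+s\log n)$ votes. By (9), except with probability $0.001$, we have $|\hat S|\le2s$ and $\|\mathbf f-\mathbf f_{\hat S}\|\le\eta\sqrt n$.

Let $\mathbf M\in\mathbb R^{d'\times d}$ be a shared matrix with independent $\mathcal N(0,1/(2d'))$ entries. The singular values of a standard Gaussian $d'\times r$ matrix lie within $\sqrt r+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$ [21, Corollary 5.35]. Take $t=4$. With probability at least $0.999$, the columns of $\mathbf M$ indexed by $S\cup\hat S$ form a matrix with singular values in $[1/2,1]$.

Each device uses $\mathbf x_i'=\mathbf M\mathbf x_i$, replaced by zero if its norm exceeds one. Given an estimate $\hat{\mathbf f}'$ of $\mathbf f'=\sum_i\mathbf x_i'$, let $\hat{\mathbf f}$ minimize $\|\mathbf M\hat{\mathbf f}-\hat{\mathbf f}'\|$ among vectors supported on $\hat S$. On the preceding events,
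$$\tfrac12\|\hat{\mathbf f}-\mathbf f\|\le\|\mathbf M(\hat{\mathbf f}-\mathbf f)\|\le\|\mathbf f-\mathbf f_{\hat S}\|+2\|\hat{\mathbf f}'-\mathbf f'\|.$$
It remains to estimate $\mathbf f'$, conditionally on $\mathbf M$.

*Dithering.* Let $\Delta=\log(n)/\sqrt{d'}$. Device $i$ privately draws $\mathbf u_i$ uniformly from $[0,1)^{d'}$ and writes
$$\mathbf x_i'/\Delta+\mathbf u_i=\mathbf z_i+\mathbf r_i,\qquad\mathbf z_i\in\mathbb Z^{d'},\quad\mathbf r_i\in[0,1)^{d'}.$$
The $\mathbf r_i$ are independent and uniform, whatever the messages are. Moreover,
$$\mathbf f'=\Delta\Big(\sum_i\mathbf z_i+\sum_i\mathbf r_i-\sum_i\mathbf u_i\Big).\tag{13}$$
We estimate each sum by its own counter, with mean squared error at most $Cnd'/Q^2$ on that counter's event $\mathcal G$.

*The integer parts.* Device $i$ creates $|z_i[j]|$ tokens of type $(j,\operatorname{sgn}z_i[j])$. Since $z_i[j]$ is an unbiased rounding of $x_i'[j]/\Delta$,
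$$\operatorname{Var}|z_i[j]|\le\mathbb E|z_i[j]|=|x_i'[j]|/\Delta.$$
We may therefore take $W=nd'/\log n$, and $\sum_a\mathbb E\nu_a^2\le n^2/\Delta^2+W\le2n^2d'$.

Choose $H=nQ^2$, $\zeta=Q^{-4}$ and $\mu=n$. Summing (3) over the $2d'$ types gives the required error. The cost is $O(nd'\log Q/\log n)$.

*The uniform parts.* We treat $\sum_i\mathbf r_i$; the same argument applies to $\sum_i\mathbf u_i$. Divide $[0,1)$ into $Q$ equal intervals and round each entry to its interval's midpoint. The errors are independent and centered, and contribute $nd'/(12Q^2)$.

Divide the coordinates into blocks of length $B$. Each device creates one token per block, whose type records the block and its rounded pattern. Use a counter with $W=nd'/B$, $H=Q^3$, $\zeta=Q^{-5}$ and $\mu=1$. Its cost is $O(nd'\log^2Q/\log n)$.

Fix a block. It has $K=Q^B\in(n/Q,n]$ equally likely patterns, so $\sum_a\mathbb E\nu_a^2\le n+n^2/K\le2nQ$. With $e_a=(\hat\nu_a-\nu_a)\mathbf 1_{\mathcal G}$, Lemma 2 gives $\sum_a\mathbb Ee_a^2\le Cn/Q^2$.

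Let $\boldsymbol\psi_a\in[-\frac12,\frac12]^B$ be pattern $a$ with $1/2$ subtracted from every entry. Then $\sum_a\boldsymbol\psi_a=\mathbf 0$. We estimate the block sum by $\frac n2\mathbf 1+\sum_a\hat\nu_a\boldsymbol\psi_a$.

Permuting the patterns of this block, together with the cells assigned to their labels, preserves the joint law and leaves the votes and $\mathcal G$ unchanged. Hence the $e_a$ are exchangeable, and
$$\mathbb E\Big\|\sum_ae_a\boldsymbol\psi_a\Big\|^2=(\mathbb Ee_1^2-\mathbb Ee_1e_2)\sum_a\|\boldsymbol\psi_a\|^2\le B\sum_a\mathbb Ee_a^2\le\frac{CBn}{Q^2}.$$
Summing over the $d'/B$ blocks gives the required error.

The three events $\mathcal G$ fail with total probability at most $0.003$. By Markov's inequality and (13), outside a further event of probability $0.003$,
$$\|\hat{\mathbf f}'-\mathbf f'\|\le C\Delta\sqrt{nd'}/Q\le C\eta\sqrt n.$$
The total failure probability is below $0.01$. ∎

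**Remark 3.** Suppose $\log n\le s=O(k)$, $\kappa=\sqrt n$, and $\epsilon\le10^{-5}$ is fixed. Then $\|\mathbf f\|=\Omega(\sqrt n)$, so Theorem 4 gives an accurate scheme. For large $n$, the optimal number $T^*$ of votes satisfies
$$k\log\frac{ed}k+\frac{kn}{\log n}\ \lesssim\ T^*\ \lesssim\ k\log\frac{ed}k+\frac{kn(\log\log n)^2}{\log n}.$$
By Theorem 3, orthogonal access needs $\Omega(kn)$ bits for the same task.

## VI. MVC Applied to Histogram Estimation

For one-hot messages, $k=1$ and $\mathbf g=\mathbf f$. If at most $s$ bins are occupied, then $\|\mathbf f\|\ge n/\sqrt s$, so we may take $\kappa=1$.

**Corollary 2.** *With probability at least $1-e^{-\delta}$, MVC estimates the histogram to relative $\ell_2$ error $\epsilon$ from*
$$O\Big(s\log\frac{ed}s+\delta n\log\Big(1+\frac s{n\epsilon^2}\Big)\Big)$$
*votes. For $n\le d$, exact recovery takes $O(n\log(ed/n)+\delta n\log(2n))$ votes. The law of the received signal depends on the items only through their histogram.*

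*Proof.* The first claim is Theorem 1. For the second, take $s=n$ and $\epsilon=1/(3n)$, and round each entry. The last claim holds because the encoders are identical and the channel depends only on $\sum_iq_i$. ∎

The exact-recovery bound in [1] is $O(n^4\log d)$ and relies on a conjecture. Corollary 2 reaches the order $O(n\log d)$ of the group-testing scheme [7], which [1] describes as recovering the histogram's support.

## VII. Conclusion

Counting tokens reduces the cost of majority vote aggregation to $O\big(kn\log\frac{ed\kappa}{kn\epsilon}\big)$ for $kn\le d$, and also recovers the norm of the sum. This order is optimal in the settings of Corollary 1. Overlapping supports allow further savings, including a gain of nearly $\log n$ over all orthogonal schemes.

Three gaps remain. Our bounds need not match when $s\ll kn\ll s\kappa^2/\epsilon^2$. For unquantized receivers under the average constraint, Theorem 2 is tight only up to a factor of order $\log\log n$. We also do not know whether the factor $(\log\log n)^2$ in Remark 3 is necessary. The constants have not been optimized, and we have not evaluated MVC numerically.

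## References

[1] H. Hellström, J. Jeong, A. Özgür, V. Fodor, and C. Fischione, "Majority vote compressed sensing," arXiv:2510.18008, 2025.

[2] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[3] A. Şahin, "Distributed learning over a wireless network with non-coherent majority vote computation," *IEEE Trans. Wireless Commun.*, 2023.

[4] L. Zhang, J. Yi, and R. Jin, "Efficient algorithms for robust one-bit compressive sensing," in *ICML*, 2014.

[5] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.

[6] W. Zhang and L. Huang, "On OR many-access channels," arXiv:1701.03620, 2017.

[7] H. Hellström, J. Jeong, W.-N. Chen, A. Özgür, V. Fodor, and C. Fischione, "Over-the-air histogram estimation," in *IEEE ICC*, 2024.

[8] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.*, 1985.

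[9] K.-Y. Whang, B. T. Vander-Zanden, and H. M. Taylor, "A linear-time probabilistic counting algorithm for database applications," *ACM Trans. Database Syst.*, 1990.

[10] C. Estan, G. Varghese, and M. Fisk, "Bitmap algorithms for counting active flows on high-speed links," *IEEE/ACM Trans. Netw.*, 2006.

[11] M. Yoon, T. Li, S. Chen, and J.-K. Peir, "Fit a spread estimator in small memory," in *IEEE INFOCOM*, 2009.

[12] S. M. Azimi-Abarghouyi, "Occupancy-domain over-the-air computation," arXiv:2609.11289, 2026.

[13] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[14] Z. Huang, Z. Huang, Y. Wang, and K. Yi, "Optimal sparsity-sensitive bounds for distributed mean estimation," in *NeurIPS*, 2019.

[15] Y. Fan, F. Ye, and R. W. Yeung, "Lossy compression for sparse aggregation," arXiv:2606.30425, 2026.

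[16] F. Ye and Y. Fan, "Optimal communication for distributed sparse histogram aggregation," arXiv:2611.04285, 2026.

[17] L. Qiao, Z. Gao, M. B. Mashhadi, and D. Gündüz, "Massive digital over-the-air computation for communication-efficient federated edge learning," arXiv:2405.15969, 2024.

[18] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, 1964.

[19] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, 2003.

[20] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *SODA*, 2010.

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.
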